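\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathcal{R}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\incl}{\mathsf{incl}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\blind}{\mathsf{blind}}
\newcommand{\unblind}{\mathsf{unblind}}
\newcommand{\sign}{\mathsf{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Static Equivalence for Locally Stable Theories\\ with Inverses or Robust Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give algorithms that decide static equivalence for two classes of locally stable theories with associative-commutative (AC) symbols. The general decidability theorem of Abadi and Cortier needs a second hypothesis, \emph{local decidability}, which postulates a procedure for testing an infinite set of equations. We prove that this hypothesis follows from local stability when every AC symbol has an inverse and a neutral element. We prove that it also follows when the rewrite system \emph{terminates robustly}, as every simply terminating or non-duplicating convergent system does. No disjointness between the rules and the AC symbols is required. The algorithms are uniform in the rewrite system, and they need only the existence of finite saturated sets, which we show to be automatically computable. As an application, we decide static equivalence for a class of subterm theories modulo AC extended with blind signatures. Theories with neither inverses nor robust termination are not covered.
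\end{abstract}

\section*{Introduction}

In the symbolic model of cryptographic protocols~\cite{dolev,applied}, the knowledge of an eavesdropper is described by two problems. The \emph{intruder deduction problem} asks whether a message can be computed from a \emph{frame}, that is, a sequence of observed messages. The \emph{static equivalence problem} asks whether two frames pass the same equality tests. The second problem underlies the formal definitions of anonymity, ballot privacy and resistance to guessing attacks. It can be undecidable even when deduction is decidable~\cite{AC06,borgstrom}.

Abadi and Cortier~\cite{AC06} gave general conditions for deciding both problems modulo an AC-convergent theory. Deduction is decidable if the theory is \emph{locally stable}, a condition which ensures that the deducible normal forms are built from a finite saturated set. Ayala-Rinc\'on, Fern\'andez and Nantes-Sobrinho~\cite{AFN13,AFN17} repaired this definition by adding normal forms. They also showed how inverses for the AC symbols bring deduction within reach of linear algebra over $\mathbb{Z}$.

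For static equivalence, \cite{AC06} associates with a frame $\varphi$ a set $Eq(\varphi)$ of equations, which holds in another frame exactly when all the equations of $\varphi$ do. Without AC symbols this set is finite up to renaming. With AC symbols it is infinite, and the decidability theorem \emph{assumes} that it can be tested. This assumption, local decidability, has to be proved separately for each theory.

The difficulty is already visible for the multiset inclusion test $\incl(x,x\oplus y)\to\ok$. Let $a$ and $b$ be secret. The frame $\{w_1\mapsto a,\ w_2\mapsto a\oplus b\}$ satisfies
\[
\incl(k\cdot w_1,\ k\cdot w_2)\doteq\ok \qquad\text{for every } k\geq 1,
\]
and no finite set of its equations entails all of these (Example~\ref{ex:nobasis}). If the theory has further rules, the same tests may start, in a second frame, computations whose length grows with $k$. One must decide whether all those computations end in $\ok$.

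Our approach replaces the multiples $k\cdot t$ of a message $t$ by a \emph{generic copy} of $t$, written with fresh names. The copies are read in two ways. When the fresh names are secret, the copies form a new frame, and a saturated set for that frame describes what the rules do to all multiples at once. When the fresh names are public, this finite description becomes a finite set of tests for the second frame. With inverses, we return from the copies to the multiples by solving linear equations in a group. Without inverses, we exchange the messages of the first frame for those of the second, a few at a time, and show that this process supports an induction.

\medskip
\textbf{Related Work.} Local decidability is verified in~\cite{AC06} for particular theories with AC symbols, namely exclusive or and pure AC. Cortier and Delaune~\cite{CD12} treat monoidal theories by linear algebra over semirings, and decidability is preserved by disjoint unions~\cite{ACD07,CD12}. These results do not apply to the inclusion test, which shares $\oplus$ with the AC axioms and is not monoidal.

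The procedures YAPA~\cite{YAPA} and KiSs~\cite{CDK12} handle convergent theories without AC symbols by computing a finite set of equations that describes a frame. The termination of YAPA is characterised, in the absence of failure, by the existence of a finite representation of the deducible terms. Definition~\ref{def:stable} below is an AC version of that condition. Erbatur, Marshall and Ringeissen~\cite{EMR20} decide both problems for subterm systems modulo shallow theories, such as commutativity, and modulo certain syntactic permutative theories. For permutative theories in general, static equivalence is undecidable~\cite{EMNR24}. The recent results on contracting systems~\cite{BSE26} use local stability without AC symbols.

We borrow several tools. The treatment of equalities between sums by linear equations comes from~\cite{AC06,CD12}, and the use of inverses to pass from $\mathbb{N}$ to $\mathbb{Z}$ from~\cite{AFN13}. Lemma~\ref{lem:patterns} is an AC counterpart of the decompositions of left-hand sides in~\cite{YAPA}. Simple termination and non-duplication are classical conditions under which termination survives the addition of rules; see~\cite{BN,dershowitz,rusinowitch}.

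\medskip
\textbf{Contributions.} We work with finite AC-convergent systems that are \emph{weakly stable}: every frame has a finite saturated set. All locally stable theories have this property. As in~\cite{AC06}, every function symbol is public and the intruder may use fresh names.
\begin{itemize}
\item Saturated sets can be computed, by one algorithm for all weakly stable systems (Theorem~\ref{thm:sat}).
\item For weakly stable systems with inverses, the equations of a frame can be tested through a finite set computed from that frame alone. Hence static equivalence is decidable (Theorem~\ref{thm:inv}).
\item For weakly stable systems that terminate robustly, static equivalence is decidable, even for frames whose equations have no finite axiomatisation (Theorem~\ref{thm:robust}). The termination hypothesis holds for every non-duplicating convergent system and for every system oriented by an AC-compatible simplification ordering.
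\item Both problems are decidable for AC-convergent subterm systems in which no left-hand side is headed by an AC symbol and each right-hand side is a constant or an argument of a non-AC symbol. Blind signatures may be added (Corollary~\ref{cor:subterm}).
\end{itemize}

To our knowledge, local stability was not known to imply local decidability for any general class of theories with AC symbols. We do not settle whether it does so for all theories, and we give no complexity bounds.

\section{Preliminaries}

We follow~\cite{BN} for rewriting. Fix a finite signature $\Sigma$, some of whose binary symbols are AC, and infinite sets of \emph{names} and \emph{variables}. Terms are taken modulo AC, and $=$ denotes equality modulo AC. Terms are ground unless they come from a rule.

Throughout, $\R$ is a finite set of rules without names, and $\to$ is its rewrite relation on AC classes. We assume that $\to$ is terminating and confluent. We write $\approx$ for the induced equational theory and $s\nf$ for the normal form of $s$. Both $\to$ and $\approx$ are preserved when names are replaced by terms.

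A \emph{subterm} of $s$ is a subterm of any representative of $s$; thus $a\oplus c$ is a subterm of $a\oplus b\oplus c$. Subterms of normal forms are normal. The set of subterms of the members of $S$ is $st(S)$.

For an AC symbol $\oplus$, every term is, uniquely up to order, a sum $s_1\oplus\dots\oplus s_n$ with $n\geq1$ and no $s_j$ headed by $\oplus$. The $s_j$ are its \emph{$\oplus$-summands}. The \emph{arguments} of a term headed by $\oplus$ are its $\oplus$-summands; for other head symbols the word has its usual meaning. The \emph{full subterms} of $s$ are $s$ and the full subterms of its arguments. We write $k\cdot s$ for the sum of $k$ copies of $s$, and empty parts of a sum are omitted.

For a system of linear Diophantine equations over $\mathbb{N}$, one can compute the finite set of minimal solutions and the finite \emph{Hilbert basis} of the homogeneous system. Every solution is a minimal one plus a sum of basis elements, and every homogeneous solution is a sum of basis elements~\cite{contejean}.

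A \emph{frame} $\varphi=\nu\tilde n.\{w_1\mapsto M_1,\dots,w_\ell\mapsto M_\ell\}$ consists of a finite set $\tilde n$ of \emph{secret} names and an assignment of terms to \emph{handles} $w_j$. A term or context is \emph{public} if it contains no secret name. A \emph{recipe} $\rho$ is built from handles and public names with the symbols of $\Sigma$, and $\rho\varphi$ is the result of replacing each $w_j$ by $M_j$. A term $s$ is \emph{deducible} if $s\approx\rho\varphi$ for some recipe $\rho$. The frame \emph{satisfies} the equation $\rho\doteq\rho'$ if $\rho\varphi\approx\rho'\varphi$.

Secret names are bound and may be renamed. When two frames are compared, we assume that they have the same handles and that no secret name of one occurs in the other.

\begin{definition}[Static Equivalence]
We write $\varphi\sqsubseteq\psi$ if $\psi$ satisfies every equation that $\varphi$ satisfies and that contains no secret name of either frame. The frames are \emph{statically equivalent} if $\varphi\sqsubseteq\psi$ and $\psi\sqsubseteq\varphi$.
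\end{definition}

\begin{remark}\label{rem:names}
If $\varphi\sqsubseteq\psi$, then $\psi$ also satisfies those equations of $\varphi$ that contain secret names of $\psi$. Indeed, replace these names in the equation by fresh ones. The new equation holds in $\varphi$, hence in $\psi$, and the old names can then be substituted back.
\end{remark}

\section{Deduction Problem}

In this section $\varphi$ is a fixed frame. We describe all the redexes that an intruder can build by finitely many patterns, and use this description to compute saturated sets.

\subsection{Locally Stable Theories}

Let $\gen{S}$ be the least set of terms that contains $S$ and the public names and is closed under the symbols of $\Sigma$. A \emph{construction} of $s\in\gen S$ is an expression $s=C[t_1,\dots,t_n]$ with $C$ public and $t_j\in S$. For finite $S$, membership in $\gen S$ is decidable, since AC classes are finite.

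\begin{definition}[Weakly Stable]\label{def:stable}
A \emph{saturated set} for $\varphi$ is a finite set $S$ of deducible normal forms such that every deducible normal form belongs to $\gen S$. The system $\R$ is \emph{weakly stable} if every frame has a saturated set.
\end{definition}

\begin{remark}\label{rem:local}
We use one published fact about locally stable theories. Each frame has a finite set $sat(\varphi)$ of deducible terms such that a normal form is deducible if and only if it belongs to $\gen{sat(\varphi)}$. This is proved in~\cite[Section~5]{AC06}, with the correction of~\cite[Remark~1 and Lemma~2]{AFN13}. The normal members of $sat(\varphi)$ form a saturated set, so locally stable theories are weakly stable.

The definition in~\cite{AFN13} is phrased for sets of messages. By local stability we always mean the version for frames of~\cite{AC06}, whose contexts may contain public names, with the clause on normal forms added.
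\end{remark}

Call $S$ \emph{closed} if $st(S)\cap\gen S\subseteq S$. Replacing $S$ by $st(S)\cap\gen S$ makes it closed and changes neither $st(S)$ nor $\gen S$.

From now on $S$ is a finite closed set of deducible normal forms, and $K=st(S)$. For an AC symbol $\oplus$, let $A_\oplus$ be the set of members of $K$ not headed by $\oplus$. The vector $\vc_\oplus(s)\in\mathbb{N}^{A_\oplus}$ counts the $\oplus$-summands of $s$ that lie in $K$. We identify a vector with the sum that it describes.

\begin{lemma}\label{lem:shape}
Let $s\in\gen S$.
\begin{enumerate}
\item[(a)] If $s\notin K$ is headed by a non-AC symbol, then its arguments belong to $\gen S$.
\item[(b)] For each AC symbol $\oplus$, the term $s$ is a $\oplus$-sum of members of $S$ and of members of $\gen S\setminus K$ not headed by $\oplus$.
\item[(c)] Every full subterm of $s$ belongs to $K\cup\gen S$.
\end{enumerate}
\end{lemma}

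\begin{proof}
In (a), a construction of $s$ must end with the head symbol, because $s\notin S$. For (b), split a construction at its topmost occurrences of $\oplus$. Each piece is in $S$, or is a member of $\gen S$ not headed by $\oplus$. The pieces in $K$ belong to $S$, since $S$ is closed. Part (c) follows from (a) and (b) by induction, as $K$ is closed under subterms.
\end{proof}

\subsection{Generic Copies}

A \emph{direction} $d$ consists of an AC symbol $\oplus_d$ and a fresh name $\alpha^d$ for each $\alpha\in A_{\oplus_d}$. For a vector $V$ over $A_{\oplus_d}$, let $V^d$ be the sum obtained by replacing each summand $\alpha$ by $\alpha^d$. The \emph{generic copy} of $t\in S$ is $t^d=\vc_{\oplus_d}(t)^d$. For a finite set $D$ of directions, put
\[
S^D=S\cup\{t^d\mid t\in S,\ d\in D\}.
\]
Let $\varphi^D$ be a frame that lists $S^D$, and whose secret names are those of $\varphi$ together with all the $\alpha^d$. We write $\gen{\cdot}_D$ for the closure relative to $\varphi^D$, in which the $\alpha^d$ are not available as public names. Unless $\varphi^D$ is mentioned, ``public'' and ``deducible'' refer to $\varphi$. In particular the copies $t^d$ are public, so $\gen{S^D}_D\subseteq\gen S$.

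For $k\in\mathbb{N}_{>0}^D$, let $\mu_k$ be the substitution that maps every $\alpha^d$ to the $\oplus_d$-sum $k_d\cdot\alpha$. For one direction $d$, let $\sigma_d$ map each $\alpha^d$ to $\alpha\oplus_d\alpha^d$. Write $\one$ for the vector $(1,\dots,1)$ and $1_d$ for the $d$-th unit vector. Then, for $t\in S$ and any term $s$,
\begin{equation}\label{eq:copies}
t^d\mu_k=k_d\cdot t,\qquad t^d\sigma_d=t\oplus_d t^d,\qquad s\sigma_d\mu_k=s\mu_{k+1_d}.
\end{equation}
Thus $\sigma_d$ maps $\gen{S^D}_D$ into itself and preserves deducibility from $\varphi^D$.

Given a set $Y$ of further fresh public names, an \emph{instantiation} is a substitution $\gamma=\mu_k\tau$ with $\tau:Y\to\gen S$. Each $\mu_k$ is one, with $\tau$ the identity. By~\eqref{eq:copies}, an instantiation maps $\gen{S^D}_D$ into $\gen S$. It therefore maps terms deducible from $\varphi^D$ to deducible terms.

\begin{lemma}\label{lem:patterns}
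From $\R$, $\varphi$ and $S$ one can compute finite sets $D$ and $Y$, and a finite set $P\subseteq\gen{S^D}_D$ of reducible terms, such that:
\begin{enumerate}
\item[(a)] if $\alpha^d$ occurs in $p\in P$, then $\alpha$ is a subterm of $p$;
\item[(b)] every reducible $s\in\gen S$ has one of the forms
\begin{itemize}
\item $f(s_1,\dots,s_n)$, with $f\in\Sigma$, all $s_j\in\gen S$ and some $s_j$ reducible;
\item $p\gamma$, with $p\in P$ and $\gamma$ an instantiation.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s\in\gen S$ be reducible. No reducible term lies in $K$. So if $s$ has a reducible argument, Lemma~\ref{lem:shape}(a) or (b) gives the first form. Otherwise the redex is $s$ or a sum of several of its arguments. Hence $s=l\theta$, where $l$ is a left-hand side, or is $l_0\oplus z$ for a left-hand side $l_0$ headed by $\oplus$ and a new variable $z$. We construct $p$ from $l$ in four steps.

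\emph{Step 1: the variables.} Call a variable $x$ of $l$ \emph{fixed} if $x\theta\in K$. Otherwise call it a \emph{$\oplus$-variable} if $x\theta$ is headed by the AC symbol $\oplus$, and \emph{simple} if $x\theta$ is not headed by an AC symbol. Let $l'$ be $l$ with the fixed variables replaced by their values.

For a $\oplus$-variable $x$, write $x\theta=V_x\oplus z_x$, where $V_x=\vc_\oplus(x\theta)$ and $z_x$ collects the summands outside $K$. One of the two parts may be absent. For a simple variable put $z_x=x\theta$. In both cases $z_x$ is made of full subterms of $s$ that are outside $K$. So $z_x\in\gen S$ by Lemma~\ref{lem:shape}(c).

\emph{Step 2: the linear system.} Call an occurrence of a non-ground full subterm $q$ of $l'$ \emph{exposed}, unless it is a $\oplus$-variable occurring as an argument of a term headed by $\oplus$. If $q$ is exposed, then $q\theta$ is a full subterm of $s$. It is not in $K$, because it contains the value of a variable that is not fixed. Hence $q\theta\in\gen S$.

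When $q\theta$ is headed by $\oplus$, Lemma~\ref{lem:shape}(b) gives natural numbers $m_{q,t}$ with
\begin{equation}\label{eq:system}
b_q+\sum_x a_{q,x}V_x=\sum_{t\in S}m_{q,t}\,\vc_\oplus(t).
\end{equation}
Here $b_q$ counts the ground summands of $q$ that lie in $K$, and $a_{q,x}$ is the number of summands of $q$ equal to the $\oplus$-variable $x$. The remaining summands of $q$ become summands of $q\theta$ outside $K$. For each $\oplus$, regard the equations~\eqref{eq:system} as one system over $\mathbb{N}$ in the unknowns $(V,m)$.

\emph{Step 3: the pattern.} Create a direction $d$, with $\oplus_d=\oplus$, for each element $(V_d,m_d)$ of the Hilbert basis of this system. Write our solution as a minimal solution plus a combination of basis elements, and move one copy of each basis element used into the first term. This gives
\[
(V,m)=(V_0,m_0)+\sum_{d\in J}k_d\,(V_d,m_d),\qquad k_d\geq1,
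\]
where $(V_0,m_0)$ is a minimal solution plus a sum of distinct basis elements, including all those in $J$. Define
\[
x\theta_0=V_{0,x}\oplus\bigoplus_{d\in J}(V_{d,x})^d\oplus y_x
\]
for each $\oplus$-variable $x$, where the fresh name $y_x$ is present exactly when $z_x$ is. For simple $x$ put $x\theta_0=y_x$.

Let $p=l'\theta_0$ and $y_x\tau=z_x$. Then $p\mu_k\tau=s$, whatever the unused components of $k$ and $\tau$ are. The term $p$ is an instance of $l$, so it is reducible. Property (a) holds because $V_0\geq V_d$ for $d\in J$.

\emph{Step 4: $p\in\gen{S^D}_D$.} A ground subterm of $l'$ that lies in $\gen S$ also lies in $\gen{S^D}_D$, as it contains no $\alpha^d$. This settles the case where $l'$ is ground. Otherwise we show $q\theta_0\in\gen{S^D}_D$ by induction on the exposed occurrence $q$.

The claim is clear for a simple variable. If $q$ is headed by a non-AC symbol, each argument is exposed or ground, and the ground ones are in $\gen S$ by Lemma~\ref{lem:shape}(a). In the remaining case $q\theta$ is headed by some $\oplus$. By~\eqref{eq:system} and its homogeneous version, $q\theta_0$ is then the sum of
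\begin{itemize}
\item the terms $m_{0,q,t}\cdot t$ and $m_{d,q,t}\cdot t^d$, for $t\in S$ and $d\in J$;
\item some names $y_x$, and terms $q'\theta_0$ for exposed arguments $q'$ of $q$;
\item the ground summands of $q$ outside $K$, which are in $\gen S$ by Lemma~\ref{lem:shape}(b).
\end{itemize}
All of these belong to $\gen{S^D}_D$.

Finally, $p$ is determined by $l$, the kinds of its variables, the values of the fixed ones, the presence of each $z_x$, and the data $(V_0,m_0)$ and $J$ for each AC symbol. These choices can be listed, and there are finitely many. Let $D$ and $Y$ collect all the directions and names created. Let $P$ consist of the resulting terms that are well formed and belong to $\gen{S^D}_D$.
\end{proof}

\begin{example}
For the inclusion test and $S=\{a,\ a\oplus b\}$, a typical pattern is
\[
p=\incl(a\oplus a^d,\ a\oplus b\oplus a^d\oplus b^d).
\]
Its instances $p\mu_k$ are the terms $\incl(n\cdot a,\ n\cdot(a\oplus b))$ with $n\geq2$. The substitution $\mu_k$ maps $b^d$ to a term that is not deducible. So a test about $p$ does not yield the tests about its instances merely by substituting recipes for names.
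\end{example}

\subsection{Computing Saturated Sets}\label{sec:induction}

Our three theorems share one induction scheme, which we now describe. Let $D$, $Y$ and $P$ be as in Lemma~\ref{lem:patterns}. Let $U$ be a finite set of terms, with $Y$ renamed apart from it. For $q\in\gen U_D$ fix an expression $q=C_q[u_j,\,y_j]$. This notation lists the terms in the holes: members $u_j$ of $U$ and names $y_j$ of $Y$. The context $C_q$ contains no secret name of $\varphi^D$ and no name of $Y$. For $\gamma=\mu_k\tau$ we then have
\begin{equation}\label{eq:q}
q\gamma=C_q[u_j\mu_k,\ y_j\tau].
\end{equation}

Let $\succ$ be a well-founded strict order on terms such that $s\succ s'$ whenever $s\to s'$ or $s'$ is a proper subterm of $s$. The transitive closure of these two relations is such an order, since $\to$ terminates and is closed under contexts. We use it unless another order is specified.

We shall prove statements $\mathsf A(s)$, for $s\in\gen S$, together with statements $\mathsf B(u,k)$, for $u\in U$ and $k\in\mathbb{N}_{>0}^D$. The induction is on their \emph{ranks}
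\[
(s,\,0)\qquad\text{and}\qquad \Bigl(u\mu_k,\ 1+\sum_d k_d\Bigr),
\]
ordered lexicographically. For $q\in\gen U_D$ and $\gamma=\mu_k\tau$, say that $(q,\gamma)$ is \emph{covered} if
\begin{itemize}
\item $\mathsf A(s')$ holds for all $s'\in\gen S$ with $s'\preceq q\gamma$, and
\item $\mathsf B(u',k)$ holds for all $u'\in U$ with $u'\mu_k\preceq q\gamma$.
\end{itemize}
The induction hypothesis is used in two ways.
\begin{enumerate}
\item[(I1)] In the proof of $\mathsf A(s)$, every pair $(q,\gamma)$ with $q\gamma\prec s$ is covered.
\item[(I2)] In the proof of $\mathsf B(u,k+1_d)$, every pair $(q,\mu_k)$ with $q\mu_k\preceq u\mu_{k+1_d}$ is covered.
\end{enumerate}

\begin{theorem}\label{thm:sat}
There is an algorithm that, given a weakly stable system $\R$ and a frame $\varphi$, computes a closed saturated set for $\varphi$ containing all the $M_j\nf$, with a recipe for each member. In particular, deduction is decidable for weakly stable systems.
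\end{theorem}

\begin{proof}
A \emph{certificate} is a pair $(S,U)$ of finite sets with the following properties. The set $S$ is closed, consists of normal forms given with recipes, and contains all the $M_j\nf$. For the sets $D$ and $P$ computed from $S$, and all $p\in P$, $u\in U$ and $d\in D$,
\[
p\nf\in\gen U_D,\qquad (u\sigma_d)\nf\in\gen U_D,\qquad (u\mu_\one)\nf\in\gen S.
\]
These conditions are decidable. A certificate exists: take for $S$ a closed saturated set for $\varphi$ containing the $M_j\nf$, and for $U$ a saturated set for $\varphi^D$. The terms $p$ and $u\sigma_d$ are then deducible from $\varphi^D$, and $u\mu_\one$ is deducible from $\varphi$. The algorithm enumerates pairs until it finds a certificate.

It remains to show that the set $S$ of any certificate is saturated. Let $\mathsf A(s)$ state that $s\nf\in\gen S$, and let $\mathsf B(u,k)$ state that $(u\mu_k)\nf\in\gen S$. If $(q,\gamma)$ is covered, then by~\eqref{eq:q}
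\[
q\gamma\to^* C_q[(u_j\mu_k)\nf,\ y_j\tau]\in\gen S,
\]
and $\mathsf A$ applies to this reduct. Hence $(q\gamma)\nf\in\gen S$.

For $\mathsf A(s)$ we may assume that $s$ is reducible, and apply Lemma~\ref{lem:patterns}(b). If $s=f(s_1,\dots,s_n)$, use the induction hypothesis for the $s_j$ and then for $f(s_1\nf,\dots,s_n\nf)\prec s$. If $s=p\gamma$, then $s\to^+(p\nf)\gamma$, and $(p\nf,\gamma)$ is covered by (I1).

The statement $\mathsf B(u,\one)$ is part of the certificate. For $\mathsf B(u,k+1_d)$, let $q=(u\sigma_d)\nf$. Then $u\mu_{k+1_d}\to^*q\mu_k$ by~\eqref{eq:copies}, and $(q,\mu_k)$ is covered by (I2).

Every deducible normal form is $s\nf$ for some $s\in\gen S$, because $S$ contains the $M_j\nf$. So $S$ is saturated.
\end{proof}

\section{Static Equivalence Problem}

From now on $\R$ is weakly stable, and we want to decide whether $\varphi\sqsubseteq\psi$. The word ``public'' still refers to $\varphi$. In particular, all the terms of $\psi$ are public.

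Let $S$ be given by Theorem~\ref{thm:sat}, with a recipe $\zeta_t$ for each $t\in S$. We take $\zeta_t=t$ when $t$ is public. For every other $s\in\gen S$, choose effectively a construction $s=C[t_1,\dots,t_n]$ and put $\zeta_s=C[\zeta_{t_1},\dots,\zeta_{t_n}]$. Define
\[
h(s)=\zeta_s\psi\quad(s\in\gen S),\qquad\qquad H(s)=h(s\nf)\quad(s\text{ deducible}).
\]
Both maps take public values. The map $h$ repeats in $\psi$ the construction of $s$, whereas $H(s)$ depends only on the $\approx$-class of $s$.

\begin{lemma}\label{lem:syntactic}
From $\varphi$ one can compute a finite set $\Delta_0$ of equations satisfied by $\varphi$ with the following property. If $\psi$ satisfies $\Delta_0$, then $h(M_j\nf)\approx w_j\psi$ for all $j$, and
\begin{equation}\label{eq:hom}
h(C[s_1,\dots,s_n])\approx C[h(s_1),\dots,h(s_n)]
\end{equation}
for all public contexts $C$ and all $s_1,\dots,s_n\in\gen S$, with $n\geq0$.
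\end{lemma}

\begin{proof}
Let $\Delta_0$ consist of the equations
\begin{enumerate}
\item $w_j\doteq\zeta_{M_j\nf}$;
\item $\zeta_t\doteq f(\zeta_{t_1},\dots,\zeta_{t_n})$, whenever $t=f(t_1,\dots,t_n)$ with $f$ not AC and $t,t_1,\dots,t_n\in S$;
\item $\bigoplus_t m_t\cdot\zeta_t\doteq\bigoplus_t m'_t\cdot\zeta_t$, for each AC symbol $\oplus$ and each $(m,m')$ in the Hilbert basis of $\sum_{t\in S}m_t\vc_\oplus(t)=\sum_{t\in S}m'_t\vc_\oplus(t)$.
\end{enumerate}
Both sums in item 3 are non-empty, since $\vc_\oplus(t)\neq0$ for $t\in S$.

Call $C[h(t_1),\dots,h(t_n)]$ the \emph{value} of the construction $C[t_1,\dots,t_n]$. It suffices to show that all constructions of a term $s$ have $\approx$-equal values. We use induction on the size of $s$.

A name with two constructions is public and belongs to $S$, and then $\zeta_s=s$. Suppose that $s$ is headed by a non-AC symbol $f$. A construction either takes $s$ from $S$ or applies $f$ to constructions of the arguments. Two of the second kind agree by induction. If both kinds exist, the arguments lie in $K\cap\gen S\subseteq S$, and we use induction and item 2.

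Suppose that $s$ is headed by $\oplus$. Split two constructions at their topmost occurrences of $\oplus$. Each piece is a member of $S$ or a construction of an argument of $s$. An argument that lies in $K$ and has a construction belongs to $S$, so by induction we may take it from $S$. The arguments outside $K$ are the same on both sides, and their values agree by induction. What remains are two sums of members of $S$ with the same vector. Their values agree by item 3.
\end{proof}

\begin{definition}
A term $s\in\gen S$ is \emph{respected} if $h(s)\approx H(s)$, that is, if $\psi$ satisfies $\zeta_s\doteq\zeta_{s\nf}$.
\end{definition}

\begin{lemma}\label{lem:criterion}
$\varphi\sqsubseteq\psi$ if and only if $\psi$ satisfies $\Delta_0$ and every $s\in\gen S$ is respected.
\end{lemma}

\begin{proof}
All the equations involved hold in $\varphi$, so the condition is necessary by Remark~\ref{rem:names}. Conversely, let $\rho$ be a recipe, and let $s\in\gen S$ result from replacing each $w_j$ in $\rho$ by $M_j\nf$. By Lemma~\ref{lem:syntactic}, $\rho\psi\approx h(s)\approx H(s)=H(\rho\varphi)$. Thus the class of $\rho\varphi$ determines the class of $\rho\psi$.
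\end{proof}

We assume from now on that $\psi$ satisfies $\Delta_0$. In both of the remaining inductions, $\mathsf A(s)$ states that $s$ is respected.

\begin{lemma}\label{lem:steps}
Let $\succ$ be any order as in Section~\ref{sec:induction}.
\begin{enumerate}
\item[(a)] Let $s=C[s_1,\dots,s_n]$, with $C$ public and the $s_j$ deducible. If all $s'\preceq s$ in $\gen S$ are respected, then $H(s)\approx C[H(s_1),\dots,H(s_n)]$.
\item[(b)] Let $s\in\gen S$, and suppose that all $s'\prec s$ in $\gen S$ are respected. Then $s$ is respected, or $s=p\gamma$ for some $p\in P$ and some instantiation $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The term $s'=C[s_1\nf,\dots,s_n\nf]$ is in $\gen S$, and $s'\preceq s$. So $H(s)=H(s')\approx h(s')$, and~\eqref{eq:hom} applies.

(b) Normal forms are respected. By Lemma~\ref{lem:patterns}(b), it remains to consider $s=f(s_1,\dots,s_n)$ with all $s_j\in\gen S$ and some $s_j$ reducible. The $s_j$ and the term $s'=f(s_1\nf,\dots,s_n\nf)$ are smaller than $s$. Hence
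\[
h(s)\approx f(H(s_1),\dots,H(s_n))\approx h(s')\approx H(s')=H(s).\qedhere
\]
\end{proof}

We fix the remaining data. Apply Theorem~\ref{thm:sat} to $\varphi^D$. This gives a saturated set $U$ and, from the recipes, a term $\bar u\in\gen{S^D}_D$ with $\bar u\approx u$ for each $u\in U$. The names $\alpha^d$ and the names of $Y$ are chosen not to occur in $\varphi$, $\psi$, $S$ or the recipes $\zeta_t$ with $t\in S$. The names of $Y$ also avoid $U$ and the terms $\bar u$.

Since $\gen{S^D}_D\subseteq\gen S$, each $u\in U$ is a normal form deducible from $\varphi$. Therefore $\gen U_D\subseteq\gen S$, and $h$ is defined on $\gen U_D$.

\section{Locally Stable Theories with Inverses}

\begin{definition}[Inverses]
The system $\R$ \emph{has inverses} if, for each AC symbol $\oplus$, the signature contains a constant $e_\oplus$ and a unary symbol $i_\oplus$ with $x\oplus e_\oplus\approx x$ and $x\oplus i_\oplus(x)\approx e_\oplus$.
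\end{definition}

This is condition $(*)$ of~\cite{AFN13}. Further equations involving $\oplus$ are allowed. In this section $\R$ has inverses, and an empty sum standing alone is read as $e_\oplus$. The next lemma solves, up to a fixed multiple, the equations $t^d\approx h(t)$ in the unknowns $\alpha^d$.

\begin{lemma}\label{lem:solve}
One can compute from $S$ an integer $N\geq1$ such that, for each AC symbol $\oplus$, there are public terms $\xi_\alpha$, for $\alpha\in A_\oplus$, with
\[
\bigoplus_{\alpha}\vc_\oplus(t)_\alpha\cdot\xi_\alpha\ \approx\ N\cdot h(t)\qquad\text{for all }t\in S.
\]
\end{lemma}

\begin{proof}
The $\approx$-classes of public terms form an Abelian group under $\oplus$. Let $\Lambda\subseteq\mathbb{Z}^{A_\oplus}$ be the subgroup generated by the vectors $\vc_\oplus(t)$, for $t\in S$. An integer relation among these vectors says that two sums of members of $S$ are the same term. By~\eqref{eq:hom}, the terms $h(t)$ satisfy the same relation. So $\vc_\oplus(t)\mapsto h(t)$ extends to a group homomorphism $\lambda$ on $\Lambda$.

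Choose a linear projection $\pi$ of $\mathbb{Q}^{A_\oplus}$ onto the span of $\Lambda$. Choose $N$, common to all AC symbols, such that $N\pi$ maps $\mathbb{Z}^{A_\oplus}$ into $\Lambda$. Let $\xi_\alpha$ represent the image of the $\alpha$-th unit vector under $\lambda\circ N\pi$. The claim follows because $N\pi$ is multiplication by $N$ on $\Lambda$.
\end{proof}

For $r\in\{0,\dots,N-1\}^D$, let $\sigma^r$ be the substitution that applies each $\sigma_d$ exactly $r_d$ times.

\begin{lemma}\label{lem:generic}
Let $p,p'\in\gen{S^D}_D$. If $h(p\sigma^r)\approx h(p'\sigma^r)$ for all $r\in\{0,\dots,N-1\}^D$, then $h(p\gamma)\approx h(p'\gamma)$ for every instantiation $\gamma$.
\end{lemma}

\begin{proof}
Let $\gamma=\mu_k\tau$, and write $k_d=r_d+Nn_d$ with $0\leq r_d<N$. Express $p$ as $C[t,\,t^d,\,y]$, listing the members of $S$, the copies and the names of $Y$ that are used. By~\eqref{eq:copies} and~\eqref{eq:hom},
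\[
h(p\sigma^r)\approx C[h(t),\ r_d\cdot h(t)\oplus_d t^d,\ y].
\]
Replace simultaneously each $\alpha^d$ by $n_d\cdot\xi_\alpha$, using the terms $\xi_\alpha$ for $\oplus_d$, and each $y$ by $h(y\tau)$. This leaves $C$ and the terms $h(t)$ unchanged. By Lemma~\ref{lem:solve}, the right-hand side becomes $\approx$-equal to
\[
C[h(t),\ k_d\cdot h(t),\ h(y\tau)]\approx h(p\gamma).
\]
The same replacement works for $p'$, and it preserves $\approx$.
\end{proof}

\begin{theorem}\label{thm:inv}
Let $\R$ be weakly stable and have inverses. From $\R$ and $\varphi$ one can compute a finite set $\Delta$ of equations such that, for every frame $\psi$, we have $\varphi\sqsubseteq\psi$ if and only if $\psi$ satisfies $\Delta$. Here the auxiliary names of $\Delta$ (the $\alpha^d$ and those of $Y$) are renamed apart from $\psi$. In particular, static equivalence is decidable.
\end{theorem}

\begin{proof}
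For $q=C_q[u_j,y_j]\in\gen U_D$, put $\bar q=C_q[\bar u_j,y_j]$. Then $\bar q\in\gen{S^D}_D$ and $\bar q\approx q$. Let
\[
P'=P\cup\{\bar u\sigma_d\mid u\in U,\ d\in D\}.
\]
Each $p\in P'$ lies in $\gen{S^D}_D$, so $p\nf\in\gen U_D$. Let $\Delta$ consist of $\Delta_0$ and the equations
\begin{itemize}
\item $\zeta_{p\sigma^r}\doteq\zeta_{\bar q\sigma^r}$, for $p\in P'$, $q=p\nf$ and $r\in\{0,\dots,N-1\}^D$;
\item $\zeta_s\doteq\zeta_{s\nf}$, for $s=\bar u\mu_\one$ with $u\in U$.
\end{itemize}
This set does not depend on $\psi$, and $\varphi$ satisfies it. So $\varphi\sqsubseteq\psi$ implies that $\psi$ satisfies it.

Conversely, suppose that $\psi$ satisfies $\Delta$. Let $\mathsf B(u,k)$ state that $\bar u\mu_k$ is respected, that is, $h(\bar u\mu_k)\approx H(u\mu_k)$. Note that its rank is measured on $u\mu_k$, not on $\bar u\mu_k$.

Let $p\in P'$ and $q=p\nf$, and suppose that $(q,\gamma)$ is covered. Then
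\begin{align*}
H(p\gamma)=H(q\gamma)
&\approx C_q[H(u_j\mu_k),\ H(y_j\tau)] &&\text{by \eqref{eq:q} and Lemma~\ref{lem:steps}(a)}\\
&\approx C_q[h(\bar u_j\mu_k),\ h(y_j\tau)] &&\text{by $\mathsf B(u_j,k)$ and $\mathsf A(y_j\tau)$}\\
&\approx h(\bar q\gamma) &&\text{by \eqref{eq:hom}}\\
&\approx h(p\gamma) &&\text{by $\Delta$ and Lemma~\ref{lem:generic}.}
\end{align*}
So $p\gamma$ is respected.

To prove $\mathsf A(s)$, we may assume by Lemma~\ref{lem:steps}(b) that $s=p\gamma$ with $p\in P$. As $p$ is reducible, $(p\nf,\gamma)$ is covered by (I1), and so $s$ is respected.

The statement $\mathsf B(u,\one)$ is part of $\Delta$. For $\mathsf B(u,k+1_d)$ take $p=\bar u\sigma_d$, whose normal form is $q=(u\sigma_d)\nf$. Since $u\mu_{k+1_d}\to^*q\mu_k$, the pair $(q,\mu_k)$ is covered by (I2). So $p\mu_k=\bar u\mu_{k+1_d}$ is respected.

Lemma~\ref{lem:criterion} now gives $\varphi\sqsubseteq\psi$.
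\end{proof}

\section{Locally Stable Theories with Robust Termination}

Without inverses, the equations of Lemma~\ref{lem:solve} need not have a solution. The next example shows that one cannot hope to compute a finite axiomatisation of the frame either.

\begin{example}[Multiset Inclusion]\label{ex:nobasis}
Let $\R=\{\incl(x,x\oplus y)\to\ok\}$, which is weakly stable by Corollary~\ref{cor:subterm} below, and let $\varphi=\nu a,b.\{w_1\mapsto a,\ w_2\mapsto a\oplus b\}$. In this example recipes may contain variables. Let $\R_n$ be the system on recipes that extends $\R$ with the rules
\[
\incl(x\oplus j\cdot w_1,\ x\oplus j\cdot w_2\oplus y)\to\ok\qquad(1\leq j\leq n)
\]
and their variants without $x$, without $y$, or without both. All these rules hold in $\varphi$. Each $\R_n$ is AC-convergent, since its rules decrease size, overlap only at the root and have the same right-hand side.

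Evaluation in $\varphi$ is injective on recipes modulo AC, because the numbers of summands $a$ and $b$ determine the numbers of summands $w_1$ and $w_2$. Suppose that the value of $\incl(\rho,\rho')$ is a redex. Let $w_1,w_2$ occur $m_1,m_2$ times as summands of $\rho$, and $m'_1,m'_2$ times as summands of $\rho'$. Then $m_2\leq m'_2$ and $m_1+m_2\leq m'_1+m'_2$, and the other summands of $\rho$ occur in $\rho'$. If $m_1\leq m'_1$, the recipe is a redex of $\R$. Otherwise it is a redex of a new rule with $j=m_1-m'_1$.

So a recipe that is normal for all the $\R_n$ has a normal value, and every equation of $\varphi$ follows from some $\R_n$. But $\incl((n+1)\cdot w_1,(n+1)\cdot w_2)$ is normal for $\R_n$. Hence no finite set of equations of $\varphi$ entails all the others in equational logic modulo $\R$ and AC.
\end{example}

We shall instead treat the passage from $\varphi$ to $\psi$ as rewriting, with rules $t\to h(t)$. This requires a property slightly stronger than termination.

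\begin{definition}[Robust Termination]
The system $\R$ \emph{terminates robustly} if $\R\cup\mathcal G$ terminates modulo AC whenever $Z$ is a set of names and $\mathcal G$ is a finite set of ground rules $t\to t'$ in which every $t$ contains a name of $Z$ and no $t'$ does.
\end{definition}

Recall that $\R$ is \emph{non-duplicating} if no variable occurs more often in the right-hand side of a rule than in its left-hand side. It is \emph{simply terminating} if it still terminates modulo AC after all the projection rules $f(x_1,\dots,x_n)\to x_j$ are added. This is the case when $\R$ is oriented by an AC-compatible simplification ordering.

\begin{lemma}\label{lem:robust}
If the AC-convergent system $\R$ is non-duplicating or simply terminating, then it terminates robustly.
\end{lemma}

\begin{proof}
In the first case, count the occurrences of names of $Z$. A step of $\R$ does not increase their number, and a step of $\mathcal G$ decreases it. So an infinite derivation would eventually use only $\R$.

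In the second case we may assume that some symbol has arity at least two, since otherwise $\R$ is non-duplicating. Choose a term $\Omega$ that has every right-hand side of $\mathcal G$ as a proper subterm, and replace every name of $Z$ by $\Omega$. Steps of $\R$ remain steps of $\R$. For a rule $t\to t'$ of $\mathcal G$, the image of $t$ contains $\Omega$, while $t'$ is unchanged. So a step of $\mathcal G$ becomes a non-empty sequence of projections.
\end{proof}

\begin{theorem}\label{thm:robust}
There is an algorithm that, given a weakly stable and robustly terminating system $\R$ and two frames $\varphi$ and $\psi$, decides whether $\varphi\sqsubseteq\psi$. In particular, static equivalence is decidable for such systems.
\end{theorem}

\begin{proof}
The proof has five parts: the algorithm, the order, a transfer property, and the two induction steps.

\smallskip
\noindent A) \textbf{The algorithm.} For $p\in\gen{S^D}_D$, choose an expression $p=C[t,\,t^d,\,y]$ that lists the members of $S$, the copies and the names of $Y$ used. Put
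\[
\hat p=C[h(t),\ t^d,\ y].
\]
Thus the members of $S$ are exchanged for their counterparts in $\psi$, and the copies are kept. The term $\hat p$ is public and belongs to $\gen{S^D}_D$. By~\eqref{eq:hom},
\begin{equation}\label{eq:hat}
h(p)\approx\hat p\qquad\text{and}\qquad h(p\eta)\approx h(\hat p\eta)
\end{equation}
whenever $\eta$ is an instantiation or one of the $\sigma_d$. For $u\in U$, write $\hat u$ for the term $\hat p$ obtained from $p=\bar u$.

The algorithm accepts if $\psi$ satisfies $\Delta_0$ and all the terms of the finite set
\[
T=P\cup\{\bar u,\ \bar u\mu_\one,\ \hat u\mu_\one\mid u\in U\}\cup\{\bar u\sigma_d,\ \hat u\sigma_d\mid u\in U,\ d\in D\}\subseteq\gen S
\]
are respected. These conditions are decided by computing normal forms. By Lemma~\ref{lem:criterion} they are necessary, and it remains to show that they make every $s\in\gen S$ respected. Assume that they hold.

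Since $\bar u$ is respected, $h(u)=H(\bar u)\approx h(\bar u)\approx\hat u$. In particular, $h(u)$ is deducible from $\varphi^D$. If $\eta$ is $\mu_\one$ or one of the $\sigma_d$, then $\bar u\eta$ and $\hat u\eta$ are respected, so~\eqref{eq:hat} gives
\begin{equation}\label{eq:tests}
H(u\eta)=H(\bar u\eta)\approx H(\hat u\eta)=H(h(u)\eta).
\end{equation}

\smallskip
\noindent B) \textbf{The order.} Let $\mathcal G=\{t\to h(t)\mid t\in S\text{ is not public}\}$. Its right-hand sides are public, so $\R\cup\mathcal G$ terminates modulo AC. Let $\succ$ be the well-founded order generated by its rewrite relation and the passage to proper subterms.

Since $h(t)=t$ for public $t\in S$, we have $s\to_{\mathcal G}^*h(s)$ for all $s\in\gen S$. Likewise $p\to_{\mathcal G}^*\hat p$ for $p\in\gen{S^D}_D$, with at least one step if $p$ is not public. Instantiations do not change the rules of $\mathcal G$, so they preserve these derivations.

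We use the induction of Section~\ref{sec:induction} with this order. As before, $\mathsf A(s)$ states that $s$ is respected. The second statement is now
\[
\mathsf B(u,k):\qquad H(u\mu_k)\approx H(h(u)\mu_k).
\]
Both sides are defined, because $u$ and $h(u)$ are deducible from $\varphi^D$.

\smallskip
\noindent C) \textbf{Transfer.} We claim that, if $(q,\gamma)$ is covered, then $h(q)\gamma$ is deducible and
\begin{equation}\label{eq:transfer}
H(q\gamma)\approx H(h(q)\gamma).
\end{equation}
Let $q'=C_q[h(u_j),y_j]$. Then $q'\approx h(q)$ by~\eqref{eq:hom}, and $q'\gamma$ is deducible. Also $q\gamma\to_{\mathcal G}^*q'\gamma$, so Lemma~\ref{lem:steps}(a) applies to both $q\gamma$ and $q'\gamma$. With $\mathsf B(u_j,k)$ in the middle step, we obtain
\[
H(q\gamma)\approx C_q[H(u_j\mu_k),\ H(y_j\tau)]\approx C_q[H(h(u_j)\mu_k),\ H(y_j\tau)]\approx H(q'\gamma).
\]
This proves the claim.

\smallskip
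\noindent D) \textbf{Proof of $\mathsf A(s)$.} By Lemma~\ref{lem:steps}(b), we may assume that $s=p\gamma$ with $p\in P$ and $\gamma=\mu_k\tau$.

Suppose first that $p$ is public. By Lemma~\ref{lem:patterns}(a), $p\mu_k$ is public too, and so is $p'=(p\mu_k)\nf$. We have $s\to^+p'\tau\in\gen S$, so $p'\tau$ is respected. Let $\tau'$ map each $y\in Y$ to $h(y\tau)$. By~\eqref{eq:hom},
\[
h(s)\approx p\mu_k\tau'\approx p'\tau'\approx h(p'\tau)\approx H(p'\tau)=H(s).
\]

Suppose now that $p$ is not public, and let $q=p\nf\in\gen U_D$. The pair $(q,\gamma)$ is covered by (I1). As $p\in T$ is respected, $h(q)\approx h(p)\approx\hat p$. Moreover $s\to_{\mathcal G}^+\hat p\gamma\in\gen S$, so $\hat p\gamma$ is respected by induction. Using~\eqref{eq:transfer} and~\eqref{eq:hat},
\[
H(s)=H(q\gamma)\approx H(h(q)\gamma)=H(\hat p\gamma)\approx h(\hat p\gamma)\approx h(s).
\]

\smallskip
\noindent E) \textbf{Proof of $\mathsf B$.} The statement $\mathsf B(u,\one)$ is~\eqref{eq:tests} for $\eta=\mu_\one$. For $\mathsf B(u,k+1_d)$, put
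\[
q_1=(u\sigma_d)\nf,\qquad q_2=(h(u)\sigma_d)\nf.
\]
Both terms are deducible from $\varphi^D$, so they belong to $\gen U_D$. By~\eqref{eq:copies},
\[
u\mu_{k+1_d}\to^*q_1\mu_k\qquad\text{and}\qquad u\mu_{k+1_d}\to_{\mathcal G}^*h(u)\mu_{k+1_d}\to^*q_2\mu_k.
\]
Hence $(q_1,\mu_k)$ and $(q_2,\mu_k)$ are covered by (I2). Equation~\eqref{eq:tests} for $\eta=\sigma_d$ says that $h(q_1)\approx h(q_2)$. Applying~\eqref{eq:transfer} twice,
\begin{align*}
H(u\mu_{k+1_d})=H(q_1\mu_k)&\approx H(h(q_1)\mu_k)\\
&=H(h(q_2)\mu_k)\approx H(q_2\mu_k)=H(h(u)\mu_{k+1_d}).
\end{align*}
This completes the induction, and Lemma~\ref{lem:criterion} gives $\varphi\sqsubseteq\psi$.
\end{proof}

Together with Remark~\ref{rem:local} and Lemma~\ref{lem:robust}, Theorems~\ref{thm:inv} and~\ref{thm:robust} give the following result.

\begin{corollary}
Let $E$ be a locally stable theory whose AC-convergent system has inverses, is simply terminating, or is non-duplicating. Then the relation $\sqsubseteq$ is decidable, that is, $E$ is locally decidable. Hence static equivalence modulo $E$ is decidable.
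\end{corollary}

\subsection{Application to Subterm Theories Modulo AC with Blind Signatures}

To apply Theorem~\ref{thm:robust}, it is enough to check the termination hypothesis and to exhibit saturated sets. Their definition need not be effective, and no argument about equations is required.

\begin{corollary}\label{cor:subterm}
Let $\R$ be an AC-convergent system in which no left-hand side is headed by an AC symbol. Suppose that each right-hand side is a constant, or occurs in the left-hand side of its rule as an argument of a non-AC symbol. Then $\R$ is weakly stable, and deduction and static equivalence are decidable.

The same holds if one exceptional rule
\[
\unblind(\sign(\blind(x,y),z),y)\to\sign(x,z)
\]
is allowed, where the three symbols are not AC, provided that $\R$ contains $\unblind(\blind(x,y),y)\to x$ and that no left-hand side is headed by $\sign$.
\end{corollary}

\begin{proof}
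The system is non-duplicating, so it suffices to prove weak stability. Given a frame, let $K'$ be the least set that contains the $M_j\nf$ and is closed under subterms. If the exceptional rule is present, also close $K'$ under passing from $\sign(\blind(t,u),v)$ to $\sign(t,v)$. Both operations decrease size and preserve normal forms, so $K'$ is a finite set of normal forms.

Let $S$ be the set of deducible members of $K'$. It is closed, and $K=st(S)\subseteq K'$. By Lemma~\ref{lem:shape}(c), every deducible full subterm of a member of $\gen S$ belongs to $\gen S$.

We show by induction on the size of $s\in\gen S$ that $s\to s'$ implies $s'\in\gen S$. Since no left-hand side is headed by an AC symbol, the step takes place inside an argument or at the root. In the first case, that argument and $s$ are outside $K$, and we conclude by Lemma~\ref{lem:shape}(a) or (b) and induction. For an ordinary rule at the root, $s'$ is a constant or a deducible full subterm of $s$.

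For the exceptional rule, $s=\unblind(s_1,u)$ with $s_1=\sign(\blind(t,u),v)$, and $s_1,u\in\gen S$. If $s_1\in K$, then $s'=\sign(t,v)$ is a deducible member of $K'$. Otherwise $\blind(t,u)$ and $v$ belong to $\gen S$ by Lemma~\ref{lem:shape}(a). Then $t$ is a deducible full subterm of $s$, and again $s'\in\gen S$.

Thus $\gen S$ contains the $M_j\nf$ and is closed under rewriting, so $S$ is saturated.
\end{proof}

\begin{example}
The corollary covers the usual rules for pairing and encryption, together with the inclusion test and a rule such as
\[
\mathsf{dec}(\mathsf{enc}(m,x,z),\ \mathsf{key}(x\oplus y,z))\to m.
\]
Here a key issued under the master secret $z$ opens a ciphertext when its attributes extend those required by the ciphertext. The symbol $\oplus$ occurs inside the rules, so the theory is not a disjoint union of AC with a subterm theory.
\end{example}

\section{Conclusion}

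We have proved that local stability suffices to decide static equivalence modulo AC when the rewrite system has inverses or terminates robustly. The second case includes all simply terminating and all non-duplicating systems. For these theories, the local decidability hypothesis of~\cite{AC06} can be dropped, and saturated sets need only be shown to exist. Both proofs apply stability a second time, to a frame of generic copies.

The question remains open for locally stable theories that have neither inverses nor robust termination. The proof of Theorem~\ref{thm:robust} uses robust termination only to make its order well founded. So it also applies to any pair of frames, over any weakly stable system, for which $\R$ together with the rules $t\to h(t)$ terminates.

\end{document}
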